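# Diamonds in the Heads of Halpern-Shoham Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Horn fragment of the Halpern-Shoham interval temporal logic is tractable over many timelines if it uses only boxes, and undecidable if arbitrary diamonds may occur in clause heads. We determine exactly which diamonds can be admitted in heads while all twelve boxes are kept. We consider the rationals and the reals under both the reflexive and the irreflexive semantics, and the integers under the reflexive one, always with punctual intervals. In all five cases, the diamonds for *Later* and its inverse make satisfiability NP-complete. The diamond for *During* can be added to these without losing decidability over the rationals (equivalently, over the class of all linear orders) under the reflexive semantics. In the other four cases it causes undecidability by itself. Each of the remaining nine diamonds causes undecidability in all five cases.

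## 1. Introduction

This paper is about existential rules in the interval temporal logic HS of Halpern and Shoham [1991]. The logic has a diamond ⟨R⟩ and a box [R] for each of Allen's relations A (*After*), B (*Begins*), E (*Ends*), D (*During*), L (*Later*), O (*Overlaps*) and their inverses Ā, B̄, Ē, D̄, L̄, Ō. Its *literals* and *Horn formulas* are given by

λ ::= ⊤ | ⊥ | p | ⟨R⟩λ | [R]λ,

φ ::= λ | [U](λ₁ ∧ … ∧ λₖ → λ) | φ₁ ∧ φ₂,

where [U] is the universal modality. The two kinds of conjuncts are called *initial conditions* and *clauses*.

Bresolin et al. [2017a] proved that satisfiability of diamond-free Horn formulas is P-complete over dense orders, and also over discrete orders if the interval relations are read reflexively. Diamonds in clause bodies are harmless, as they can be traded for boxes in heads. Diamonds in heads, however, make satisfiability undecidable. The tractable language therefore cannot require anything to happen. It excludes, for example, the maintenance rules

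[U](*Fault* → ⟨L⟩*Repair*),

[U](⟨B⟩*Fault* ∧ ⟨E⟩*Restart* → ⟨D⟩*Inspection*).

The undecidability proof uses several different diamonds in heads. We ask which diamonds the tractable fragment can tolerate. For a set 𝒮 of interval relations, let H[𝒮] consist of the Horn formulas in which ⟨R⟩ occurs in heads and initial conditions only for R ∈ 𝒮. Boxes and clause bodies are not restricted.

The closest earlier work is of three kinds.

- *Fewer relations.* Many Boolean fragments of HS with few modalities are decidable, among them logics of D alone [Montanari et al. 2010; Bresolin et al. 2015]. The diamond-free Horn fragment with A and Ā is P-complete [Bresolin et al. 2017b]. These results give up most of the interval relations.
- *Named intervals.* Wałęga [2017] showed that nominals and satisfaction operators make the tractable fragment NP-complete. They supply finitely many witnesses, whereas a clause with a diamond in its head may require infinitely many.
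- *Existential quantifiers over objects.* Lanzinger et al. [2023] add these to metric temporal Datalog. Our witnesses are time intervals.

**Table I.** Satisfiability of H[𝒮]. The signs < and ≤ indicate the irreflexive and the reflexive semantics. The first row is due to Bresolin et al. [2017a].

| | ℚ(<), ℝ(<), ℝ(≤), ℤ(≤) | ℚ(≤) |
|---|---|---|
| 𝒮 = ∅ | P-complete | P-complete |
| ∅ ≠ 𝒮 ⊆ {L, L̄} | NP-complete (Thms. 3.1, 5.1) | NP-complete (Thms. 3.1, 5.1) |
| D ∈ 𝒮 ⊆ {D, L, L̄} | undecidable (Thm. 5.4) | decidable, NExpTime-hard (Thms. 4.1, 5.1) |
| 𝒮 ⊈ {D, L, L̄} | undecidable (Thm. 5.3) | undecidable (Thm. 5.3) |

*Our contribution.* Table I settles decidability for every 𝒮 over five timelines. We omit ℤ(<), where H[∅] is already undecidable [Bresolin et al. 2017a].

The results rest on the fact that discarding witnesses cannot make the remaining Horn clauses inconsistent.

- Witnesses for ⟨L⟩ and ⟨L̄⟩ can be thinned to a single uniform sequence, whose shape can be guessed.
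- Witnesses for ⟨D⟩ may be dense, nested to infinite depth and crossing. Our main technical result is that, over ℚ(≤), they can nevertheless be replaced by an ω-categorical configuration with a finite description.
- In all other cases, one diamond can force a chain of overlapping intervals from which no link can be dropped. Boxes then run a computation along the chain.

## 2. Semantics and notation

An *interval* in a linear order T is a pair ⟨x,y⟩ with x ≤ y. It is *punctual* if x = y and *proper* otherwise. Under the irreflexive semantics, ⟨x,y⟩ R ⟨x′,y′⟩ is defined as follows.

| A | Ā | B | E | D | L | O |
|---|---|---|---|---|---|---|
| y=x′<y′ | x′<y′=x | x=x′, y′<y | x<x′, y′=y | x<x′, y′<y | y<x′ | x<x′<y<y′ |

The relations B̄, Ē, D̄, L̄, Ō are the converses of B, E, D, L, O. The reflexive semantics has ≤ in place of <. A valuation assigns a set of intervals to each variable, and the operators have their Kripke meaning. It is a *model* of φ if φ holds at some interval. From now on we omit [U].

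Using fresh variables, we may allow conjunctions in heads, and arbitrary combinations of ∧, ∨ and modal operators in bodies. Conversely, every formula of H[𝒮] can be brought in polynomial time into an equisatisfiable *normal form*. This consists of one initial condition p₀, *rules*

⊤ → p,  p₁ ∧ p₂ → p,  ⟨R⟩q → p,  [R]q → p,  p → [R]q,

and *demands* p → ⟨R⟩q with R ∈ 𝒮. Here ⊥ is treated as a variable that must be empty in a model. Every set of facts of the form 'p holds at I' is contained in a *least valuation* closed under the rules.

The next two lemmas are versions of the zone and p-morphism arguments of Artale et al. [2015] and Bresolin et al. [2017a]. Let a dense order be partitioned into convex *sections*, possibly infinitely many, each of which is a singleton or has no endpoints. Two intervals are in the same *zone* if their left ends share a section, their right ends share a section, and both or neither are punctual. We write Z R Z′ if I R J for some I ∈ Z and J ∈ Z′.

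**Lemma 2.1.** *If Z R Z′, then every I ∈ Z has an R-successor in Z′, and every J ∈ Z′ has an R-predecessor in Z. Whether Z R Z′ holds depends only on the order of the sections involved, on which of them are singletons, and on punctuality.*

*Proof.* A finite partial isomorphism between dense orders without endpoints extends to any further point. Apply this within each section. ∎

Thus, if the given facts hold on unions of zones, then their least valuation can be computed on the zones.

**Lemma 2.2.** *Assume the reflexive semantics, and let h: T′ → T be a non-decreasing surjection. Pulling a valuation back along h preserves and reflects the truth of all formulas. Pulling back also commutes with taking least valuations.*

*Proof.* Each relation is defined by a chain of conditions ≤ and = on the four ends. So h is a surjective p-morphism on intervals. The second statement follows by induction on the stages of the least valuation, as the reflexive relations are closed under converse. ∎

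## 3. Membership in NP for H[L, L̄]

**Theorem 3.1.** *Over each of ℚ(<), ℝ(<), ℚ(≤), ℝ(≤) and ℤ(≤), satisfiability of H[L, L̄]-formulas is in NP.*

*Proof.* Let φ be in normal form, with demands pⱼ → ⟨Rⱼ⟩qⱼ. We guess which qⱼ are empty and replace their demands by pⱼ → ⊥.

A *stream* consists of an interval ⟨a,b⟩ and intervals Jⱼⁿ, where the *index* n ranges over a linear order with no last element. We require the left end of Jⱼⁿ to be non-decreasing in n if Rⱼ = L, and its right end to be non-increasing if Rⱼ = L̄. Consider the least valuation with p₀ at ⟨a,b⟩ and qⱼ at all Jⱼⁿ. The stream is *good* if, in this valuation, ⊥ is empty and every pⱼ-interval is Rⱼ-related to some Jⱼⁿ.

A good stream yields a model of φ. Conversely, a model on ℤ, ℚ or ℝ contains a good ℕ-indexed stream: for Rⱼ = L, take qⱼ-intervals whose left ends are cofinal among those of all qⱼ-intervals, and symmetrically for L̄. A good stream stays good when restricted to a cofinal set of indices.

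Suppose first that T is ℚ or ℝ. Regard a, b and each end of each Jⱼⁿ as a sequence in n. By Ramsey's theorem, we may assume that the order type of all terms with indices n and n′ is the same for all n < n′. Then each sequence is constant, strictly rising or strictly falling.

Comparing terms with equal and with different indices shows that two sequences have disjoint convex hulls, with two exceptions. They may be equal constants, or they may move in the same direction and *interleave*: both nth terms come before both (n+1)th terms in that direction. Hence T is a sum of O(|φ|) *regions*. Each region is the hull of a group of interleaving sequences, a single point, or a convex set without endpoints.

The *shape* of the stream lists the regions, the sequences in each, and their order at a single index. Such a list is realisable in ℚ iff the sum has no endpoints and no two neighbouring regions both have an endpoint at their common border. For ℝ, exactly one of them must have an endpoint there.

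For a shape σ, define a ℚ-indexed stream σ* as follows, where η is the order type of ℚ. Regions without endpoints become copies of η. A rising region becomes

1 + η + Σ_{n∈ℚ} (η + 1 + η + … + 1 + η),

where the 1s in the nth summand are the terms with index n. Falling regions become the mirror images of such sums.

**Claim 3.2.** *(i) If some stream of shape σ is good, then so is σ\*. (ii) If σ\* is good, then every stream of shape σ is good after deleting index 0. (iii) Goodness of σ\* is decidable in polynomial time.*

*Proof.* (i) View the stream and its least valuation as a first-order structure with a separate sort for indices. Take a countable recursively saturated structure elementarily equivalent to it. Its stream is good, because its valuation is closed under the rules and so includes the least one. Its index order is ℕ followed by a ℚ-indexed sum of copies of ℤ. Every point of a rising or falling region still lies between terms with consecutive indices. Keeping one index from each copy of ℤ gives σ*.

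(ii) Restrict σ* to a cofinal ω-sequence of indices. The result is good. Its sections and facts are arranged exactly as in a stream of shape σ without index 0, so Lemma 2.1 applies.

(iii) Every automorphism of the index order ℚ extends to σ*. The orbit of a tuple of points is therefore determined by its order type, the order type of the indices of the summands containing its points, and the location of each point within its summand or region. There are O(|φ|) such locations. So there are O(|φ|²) orbits of intervals, and the relations between them can be read off the O(|φ|⁴) orbits of quadruples. The least valuation is a union of orbits and is found by forward chaining. ∎

The algorithm guesses a shape σ realisable in T and tests σ*.

For ℤ(≤), it guesses a shape realisable in ℝ in which every non-constant sequence is unbounded. A good stream in ℤ is also good in ℝ, as we see by pulling its valuation back along the floor function. It has such a shape after thinning. Conversely, the terms of a good stream of this kind do not accumulate in ℝ, so we may assume that they are even integers. Collapse each open interval (2k, 2k+2) to the point 2k+1 and apply Lemma 2.2. ∎

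If the clauses are fixed and the input is a finite set of facts with rational ends, then these ends act as further constants, and there are only polynomially many shapes. So consistency for H[L, L̄] over ℚ and ℝ is in P for data complexity.

## 4. Decidability of H[D, L, L̄]

**Theorem 4.1 (reflexive semantics).** *Satisfiability of H[D, L, L̄]-formulas over ℚ(≤) is decidable. It coincides with satisfiability over the class of all linear orders under the reflexive semantics.*

For the second statement, pull a model on T back to the lexicographic product T × ℚ and apply the Löwenheim-Skolem theorem. It follows that unsatisfiability is recursively enumerable. We show that satisfiability is too, by finding finitely described certificates. This strategy, and the use of dense shuffles, go back to Läuchli and Leonard [1966].

### 4.1. Regular structures

Consider the finite ordered trees in which every inner node has two children and every node has one of m colours. Represent such a tree on its leaves by their order, the relation 'x∧y is strictly below x∧z', and the colour of x∧y, where ∧ gives the closest common ancestor. These structures form an amalgamation class (cf. [Cameron 1987]). Indeed, a new leaf is attached by subdividing an edge or adding a new root, and two attachments at the same place can be put one above the other.

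Let 𝕋ₘ be the Fraïssé limit. We use the following standard facts [Hodges 1993, Chapter 7]. The structure 𝕋ₘ is ω-categorical, so every relation invariant under its automorphisms is definable. Its complete theory is axiomatised by the description of its finite substructures and the extension axioms. Hence this theory is decidable, uniformly in m.

A structure is *regular* if it is first-order interpretable without parameters in some 𝕋ₘ. Merging colours interprets 𝕋ₘ in 𝕋ₘ′ for m′ ≥ m. We need two regular orders.

- The *leaf order* is dense, has no endpoints, and has every colour dense.
- The *bracket order* consists of the leaves together with an opening and a closing bracket for each inner node, in depth-first order. Between any two of its elements there are leaves and matching pairs of brackets of all colours.

### 4.2. Finite sets closed under witnesses

In the next lemma, pairs ξ ≤ ζ are compared by inclusion of the intervals [ξ,ζ].

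**Lemma 4.2.** *Let C be a compact linear order, partitioned into finite convex sets called bundles. Let V₁, …, Vₖ be topologically closed sets of pairs ξ ≤ ζ. Then every non-empty finite F ⊆ C is contained in a finite union of bundles G with the following property: if ξ, ζ ∈ G and [ξ,ζ] includes a member of V_q, then it includes a minimal member of V_q with both ends in G.*

*Proof.* Suppose some member of V_q starts at or after ξ. Let r_q(ξ) be the least right end of such a member, and let l_q(ξ) be the greatest left end of a member ending at r_q(ξ). The pair (l_q(ξ), r_q(ξ)) is minimal, and it lies in every [ξ,ζ] that includes a member of V_q. The partial maps l_q and r_q are non-decreasing and never move a point to the left.

List an increasing sequence of bundles by transfinite recursion, starting with the bundle of min F. At a successor step, consider F and the images of all listed points under these maps. This set is well-ordered, being a finite union of well-ordered sets. List the bundle of its least element above the listed points, and stop if there is none. At a limit step, list the bundle of the supremum.

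The union H of the listed bundles is well-ordered and topologically closed. No element of F and no image is skipped, so H contains F and is closed under all l_q and r_q.

Now let ζ ∈ H. Among the members of V_q ∩ H² that end at or before ζ, if any, choose one with the greatest left end and, subject to that, the least right end. This member is minimal in V_q, by the closure of H. For ξ ∈ H, it lies in [ξ,ζ] whenever any member of V_q does.

Let G be the closure of F under taking bundles and the ends of these chosen members. Each bundle produces finitely many new bundles, all to its left. As H is well-ordered, G is finite by König's lemma. ∎

### 4.3. Diagrams

A *diagram* is a linear order with a set of proper intervals, called *q-chords*, for each of finitely many *labels* q. An interval is *q-free* if it includes no q-chord. A *split* diagram is in addition cut into a left and a right *side*, and has designated *cross labels*. The chords with cross labels go from one side to the other, and all other chords stay on one side.

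A map from a finite subset of a diagram Δ to a diagram N is *faithful* if it is strictly increasing, sends q-chords to q-chords, and sends intervals that are q-free in Δ to intervals that are q-free in N. For split diagrams it must also respect the sides, and for intervals from one side to the other we require it to preserve q-freeness only for cross labels q.

We write Δ ≼ N if every finite subset of Δ has a faithful map to N. This relation is transitive. Informally, Δ uses only finite patterns from N, and has a witness wherever N would force one.

We first describe how to assemble such a Δ from smaller pieces. Let N be a countable diagram, regarded as unsplit.

*Germs.* Add a *rising germ* immediately after each non-empty initial segment of N that has no last point. Add a *falling germ* immediately before each non-empty final segment that has no first point. The resulting order is compact and first countable, and the points of N are isolated in it.

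Let V_q be the closure of the set of q-chords, and let G be given by Lemma 4.2. Bundles are singletons unless we say otherwise. An *edge* is a triple e = (q,ξ,ζ) such that (ξ,ζ) ∈ G² is a minimal member of V_q. It is *parallel* if ξ and ζ are both rising germs or both falling germs.

*The diagram of a parallel edge.* Choose q-chords Jₙ converging to (ξ,ζ). We define diagrams called the *factors* of e.

If ξ = ζ, then the nth factor is the unsplit diagram induced on Jₙ.

If ξ < ζ, then the cross labels of e are those q′ for which (q′,ξ,ζ) is an edge. Consider all chords with these labels included in Jₙ. Let Xₙ and Yₙ be the convex hulls of their left ends and of their right ends. By minimality, every cluster point of such chords, as n → ∞, is (ξ,ζ). So Xₙ converges to ξ and Yₙ to ζ, and we may assume Xₙ < Yₙ. The nth factor is the split diagram on Xₙ + Yₙ that has these chords and all chords within Xₙ or within Yₙ.

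In both cases, let N_e be a non-principal ultraproduct of the factors. By Łoś's theorem, every finite subset of N_e has a faithful map to infinitely many factors.

*Assembly.* Suppose that for each parallel edge e = (q,ξ,ζ) we have a regular Δ_e ≼ N_e with a q-chord. For any other edge, let Δ_e be a single q-chord.

Colour the leaf order by the edges, and call its elements *indices*. For each index of colour e, take a copy of Δ_e, called a *block*. Attach its left part to ξ and its right part to ζ, or all of it to ξ if ξ = ζ. An end attached to a point of G ∩ N is identified with that point. The points attached to a germ form its *family*. A family is ordered by increasing index if the germ is rising, and by decreasing index if it is falling. Blocks keep their own order.

Let Δ be obtained from G by replacing each germ with its family. Its chords are those of the blocks. Together with its families and the comparison of indices, Δ is a regular structure.

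**Lemma 4.3.** *Every finite subset of Δ has a faithful map to N that fixes the points of G ∩ N. The map can be built block by block, in increasing order of index. Each block can be placed in arbitrary neighbourhoods of its germs, chosen after the earlier blocks have been placed.*

*Proof.* The set of pairs that include a member of V_q is closed. So there are disjoint convex neighbourhoods of the elements of G with the following property: if an interval from the neighbourhood of ξ to that of ζ includes a q-chord, then [ξ,ζ] includes a member of V_q.

We place the blocks inside these neighbourhoods, each closer to its germs than all earlier ones. A block of a parallel edge is mapped faithfully to a late enough factor. Any other block is mapped to a chord close to its edge.

We take one more precaution. Let (q,ξ,ζ) be an edge with ξ < ζ both rising, and let y be a point already placed near ζ. By minimality, [ξ,y] includes no member of V_q. So we can place all later points x so close to ξ that ⟨x,y⟩ is q-free. We treat falling edges symmetrically.

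The resulting map preserves order and chords. Let x < y be attached to ξ and ζ, and suppose that the image of ⟨x,y⟩ includes a q-chord. We must find a q-chord of Δ in ⟨x,y⟩.

By Lemma 4.2, [ξ,ζ] includes an edge e = (q,ξ′,ζ′). A block of e with index i lies to the right of x automatically, unless ξ′ = ξ is a germ. In that case it suffices that i > ind(x) if ξ is rising, and that i < ind(x) if ξ is falling. The conditions at y are symmetric. The indices of colour e are dense and unbounded in both directions. Hence a suitable i exists, except possibly when e = (q,ξ,ζ) is parallel.

In that case, assume by symmetry that both germs are rising.

- If ind(x) < ind(y), take i between them.
- The case ind(x) > ind(y) is excluded, by our precaution if ξ < ζ, and by x < y if ξ = ζ.
- If ind(x) = ind(y), then x and y lie in one block of a parallel edge. If ξ = ζ, their images lie in one convex part of its factor. If ξ < ζ, then q is a cross label of that block. Either way, the given q-chord belongs to the factor. By faithfulness, the block has a q-chord in ⟨x,y⟩. ∎

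It remains to show that the diagrams Δ_e always exist. The difficulty is that N_e need not be simpler than N.

**Lemma 4.4.** *Let N be a diagram with a q-chord, where q is a cross label if N is split. Then some regular Δ ≼ N has a q-chord.*

*Proof.* We use induction on the number of labels that occur in N. For equal numbers, split diagrams come before unsplit ones.

Every ≼-chain of diagrams with a q-chord has a lower bound with a q-chord, namely an ultraproduct along the chain. By Zorn's lemma and the Löwenheim-Skolem theorem, we may therefore assume that N is countable and that

(∗) if N′ ≼ N has a q-chord, then N ≼ N′.

Discard the labels that do not occur. Carry out the construction above with a set G that contains both ends of a q-chord.

Suppose the induction hypothesis applies to every N_e. Then Lemma 4.3 gives a regular Δ ≼ N, which has a q-chord between these two ends. If N is split, Δ inherits its sides, since each element of G has a neighbourhood that meets only one side.

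Otherwise some N_e has all the labels of N, and is unsplit if N is. If N is split, then q occurs in N_e, which forces Xₙ and Yₙ to lie eventually on different sides of N. So N_e is split, with the same cross labels as N. In both cases N_e ≼ N, and (∗) gives N ≼ N_e. This provides two operations on finite subsets of N.

*Concatenation.* Two finite sets have faithful copies in two factors of e, one arbitrarily later than the other. So we can place a copy of the first set before a copy of the second (on each side, if N is split). In the split case we can also ensure that every interval from a left point of the second copy to a right point of the first is free of all cross labels. This is the precaution from Lemma 4.3.

*Wrapping.* Call a label *principal* if N is unsplit or if it is a cross label. Call a principal label q′ *big* if every q′-chord includes a q-chord. Thus q is big. If J is a chord with a big label, then N ≼ J by (∗). Given a finite set, concatenate it between two q-chords and map the result faithfully into J. This places a faithful copy of the set strictly inside J.

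We next collect finitely many regular *leaf diagrams*. For each principal label q′ that is not big, apply the induction hypothesis to a q-free q′-chord, obtaining a leaf diagram with a q′-chord. If N is split, also apply the induction hypothesis to each side and each label occurring there, and put the resulting diagram on that side. All these subdiagrams lack q, so the hypothesis applies.

Build Δ on the bracket order. Use the colours to assign big labels to the inner nodes and leaf diagrams to the leaves, so that all of them are used. Replace each leaf by a copy of its diagram, or delete it if there are no leaf diagrams. Turn each matching pair of brackets into a chord with the label of its node. In the split case, opening brackets go to the left side and closing brackets to the right side, and each side follows the bracket order. Then Δ is regular and has a q-chord. Write pos(x) for the element of the bracket order from which x comes.

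If pos(x) < pos(y), then ⟨x,y⟩ includes chords of all labels that matter. These are all labels if N is unsplit, all labels of a side if x and y are on that side, and all cross labels otherwise. So faithfulness imposes non-trivial freeness conditions in only two situations: within one leaf diagram, and for a left point x and a right point y with pos(x) > pos(y).

A finite set of positions closed under matching is a well-bracketed word. We construct a faithful map by induction on this word, using concatenation and wrapping. Conditions of the first kind hold by the choice of the leaf diagrams. In a condition of the second kind, x and y are first brought together by a concatenation, with y in its first part, so the condition holds too. Hence Δ ≼ N. ∎

### 4.4. Quasimodels

A diagram describes only the witnesses. To evaluate boxes, we must also account for the points between their ends. We do this by labelling rectangles, as in the Datalog rewriting of Kontchakov et al. [2016].

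A *skeleton* is a linear order K with *named* points c₀ < … < cᵣ, where c₀ and cᵣ are its endpoints. Each *segment* (cᵢ₋₁,cᵢ) must be non-empty and without endpoints. Some named points, including c₀ and cᵣ, are declared *virtual*.

Let T_K be obtained by deleting the virtual points and inserting a copy of ℚ, called a *hole*, into every cut that divides a segment into two non-empty parts. Then T_K is dense and has no endpoints.

A *grid* is a finite F ⊆ K containing all named points. It partitions T_K into sections: its non-virtual points, and the open intervals between its neighbouring points. Each resulting *F-zone* is specified by at most four points of K and a bounded amount of further information. We write Z_F(I) for the F-zone of I. A zone is *inner* if none of its open sections has a named end.

A *window* consists of two points lᵢ < rᵢ in each segment. A point *lies in* the window if it is named or belongs to some [lᵢ,rᵢ]. A zone lies in it if the ends of all its intervals do.

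Let φ be in normal form. A *quasimodel* for φ is a skeleton with a set lab(Z) of variables for every zone Z of every grid, such that the following hold.

- **(q1)** For grids F ⊆ F′, the label of an F-zone is the intersection of the labels of the F′-zones into which it splits.
- **(q2)** On every grid with at most eight unnamed points, the labelled zones satisfy the rules. No label contains ⊥, and some label contains p₀.
- **(q3)** If p → ⟨R⟩q is a demand, Z is inner and p ∈ lab(Z), then Z R Z′ and q ∈ lab(Z′) for some Z′ such that Z and Z′ are zones of a common grid.
- **(q4)** Every window w lies in a window w′ with the following property. Let F be a grid lying in w with at most four unnamed points, and let Z be an F-zone. If p labels all (F ∪ w′)-zones within Z that lie in w′, then p labels Z.

In (q1) it is enough to add one point at a time. So, for a fixed list of named and virtual points, the quasimodels are the models of a first-order sentence computable from φ.

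**Lemma 4.5.** *If φ has a quasimodel, then φ is satisfiable over ℚ(≤).*

*Proof.* Make p true at an interval I of T_K if p ∈ lab(Z_F(I)) for some F. By (q1), lab(Z_F(I)) grows with F, so for large F it is the set of variables true at I. Also, Z_F(I) is inner for large F. By Lemma 2.1, conditions (q2) and (q3) now give everything except the rules of the form [R]q → p.

Suppose [R]q holds at I. Take a window w in which both ends of I lie, and take w′ as in (q4). For a grid F ⊇ w ∪ w′, call an F-zone Z′ *bad* if it lies in w′, Z_F(I) R Z′ and q ∉ lab(Z′). Passing to a smaller grid of this kind takes bad zones to bad zones.

Assume that every such grid has a bad zone. An inverse limit of non-empty finite sets is non-empty, so we can choose bad zones coherently for all these grids. As they lie in w′, their sections shrink to points or holes. They therefore determine a zone of the partition of T_K into points of K and holes. A large grid separates the sections of this zone and of the zone of I. By Lemma 2.1, I has an R-successor in the limit zone. But q fails there, which is a contradiction.

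So some F has no bad zone. Let Z = Z_F(I), and let F₀ consist of the named points and the points specifying Z. Then F₀ lies in w. Let Z′ be an F₀-zone with Z R Z′. By Lemma 2.1, Z is R-related to every F-zone within Z′, so those that lie in w′ are labelled by q. By (q1) and (q4), q ∈ lab(Z′). Now (q2) gives p ∈ lab(Z).

Thus φ has a model on T_K, and so on ℚ. ∎

**Lemma 4.6.** *If φ ∈ H[D, L, L̄] is satisfiable over ℚ(≤), then φ has a regular quasimodel.*

*Proof.* Pull a model back along ℚ × ℚ → ℚ. This gives a model 𝔐 on ℚ whose valuation is *locally constant*: moving the ends of an interval slightly does not change the variables true at it. Let p₀ hold at ⟨a,b⟩.

Let N be the diagram on ℚ ∪ {±∞} whose q-chords are the proper q-intervals of 𝔐, where q is a variable or ⊤. For each c ∈ ℝ ∪ {±∞}, form a bundle from the germs at c and, if c ∈ N, the point c itself. Apply Lemma 4.2 to {a, b, ±∞}. The set G consists of the bundles of some −∞ = c₀ < … < cᵣ = +∞. By Lemma 4.4, we can assemble Δ.

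For each germ ξ ∈ G, the triple (⊤,ξ,ξ) is an edge. So the part of Δ between cᵢ₋₁ and cᵢ is a non-empty falling family followed by a non-empty rising family. Add the irrational cᵢ to Δ, and declare the irrational and infinite cᵢ virtual. This is our skeleton K.

A window is *beyond* a grid F₀ if each lᵢ is in a falling family, each rᵢ is in a rising family, and their indices exceed those of all unnamed points of F₀. Let f be a strictly increasing map from a grid F to ℝ ∪ {±∞} that fixes the named points and is faithful on F ∩ Δ. A zone Z specified by points of F then has a counterpart f(Z) in 𝔐. We call f *admissible* if it also has the following property:

> Whenever F₀ ⊆ F is a grid, w ⊆ F is a window beyond F₀, Z is an F₀-zone and p fails somewhere in f(Z), then p fails at an interval of f(Z) whose ends lie in f(w).

Every grid has an admissible map, by Lemma 4.3. Indeed, before placing a block, fix one failing interval for each relevant zone and variable on the points placed so far. Then place the block closer to its germs than the ends of these intervals. Restrictions of admissible maps to smaller grids are admissible.

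Put p ∈ lab(Z) iff there is a grid F, containing the points that specify Z, such that p holds throughout f(Z) for every admissible f on F. This definition is invariant under the automorphisms of the structure 𝕋ₘ in which K, its chords, its families and its indices are interpreted. So the labelling is definable, and (K, lab) is regular.

Let lab_f(Z) be the set of variables true throughout f(Z). For any finitely many zones and all sufficiently large F, their labels are the intersections of the lab_f over the admissible f on F. Each lab_f satisfies (q1), and satisfies the rules by Lemma 2.1. It omits ⊥ and puts p₀ at ⟨a,b⟩. These properties survive intersection, so (q1) and (q2) hold.

For (q4), note that the points of K lying in a window w have bounded indices. Choose w′ beyond all of them. By admissibility, each instance of (q4) holds for every lab_f, and hence for lab.

For (q3), let Z be inner and p ∈ lab(Z). Let σ and σ′ be the sections of the left and right ends of its intervals.

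- Suppose R = D and σ = σ′. For all admissible f on a large grid, p holds at the punctual intervals of f(σ), by local constancy. By the demand, so does q. Take the punctual zone of σ as Z′.
- Suppose R = D and σ < σ′. Let s be the right end of σ and s′ the left end of σ′. Neither is virtual. By local constancy, p holds at ⟨f(s),f(s′)⟩ for all admissible f on a large grid. If s = s′, then q labels ⟨s,s⟩. Otherwise ⟨f(s),f(s′)⟩ includes a q-interval, which can be made proper by local constancy. By faithfulness, Δ has a q-chord in ⟨s,s′⟩, and q labels this chord.
- Suppose R = L, and let s be the right end of σ′. In the same way, some p-interval ends at f(s), so ⟨f(s),+∞⟩ is not q-free. Hence Δ has a q-chord starting at or after s. The case R = L̄ is symmetric. ∎

*Proof of Theorem 4.1.* Enumerate all interpretations in the structures 𝕋ₘ. Since their theories are uniformly decidable, we can test whether each interpretation defines a quasimodel for φ. By Lemmas 4.5 and 4.6, this search succeeds iff φ is satisfiable. In parallel, search for a first-order refutation of φ over linear orders. ∎

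## 5. Lower bounds

### 5.1. Methodology

In this section, operators in heads have the semantics of the timeline. Operators in bodies are *reflexive* unless marked with the superscript <. The reflexive operators we use are definable under the irreflexive semantics:

- ⟨B⟩ψ is ψ ∨ ⟨B⟩^<ψ and [B]ψ is ψ ∧ [B]^<ψ, and likewise for E, B̄ and Ē;
- ⟨Ā⟩ψ is ⟨B⟩([B]^<⊥ ∧ ⟨Ē⟩ψ), and ⟨A⟩ is symmetric.

Let end(ψ) be the set of right ends of ψ-intervals. Then cov(ψ) = end(⟨B̄⟩ψ) is the set of points covered by ψ-intervals. Thinking of the current interval as ⟨x,y⟩, we write x ∈ end(ψ) for ⟨Ā⟩ψ, and y ∈ end(ψ) for ⟨Ē⟩⟨E⟩ψ.

The hardness proofs obtain a disjunction from the order of two witnesses, following the cover trick of Artale et al. [2007]. The undecidability proofs use the available diamond only to lay out a sequence of points. Rules then simulate a machine on it.

### 5.2. Hardness of the decidable fragments

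**Theorem 5.1.** *(i) H[L]- and H[L̄]-satisfiability are NP-hard over all five timelines. (ii) H[D]-satisfiability is NExpTime-hard over ℚ(≤).*

*Proof.* (i) Given a 3-CNF, take an initial condition ⟨L⟩s_ℓ for each propositional literal ℓ. Let no_ℓ be

⟨B̄⟩⟨Ē⟩⟨B⟩⟨E⟩(x ∈ end(s_ℓ) ∧ y ∈ end(s_¬ℓ)),

whose truth does not depend on the current interval. For each clause ℓ₁ ∨ ℓ₂ ∨ ℓ₃, add no_ℓ₁ ∧ no_ℓ₂ ∧ no_ℓ₃ → ⊥.

In any model, at least one of no_ℓ and no_¬ℓ holds. So the literals whose no-formula fails are consistent and satisfy the CNF. Conversely, a satisfying assignment tells us how to order two distinct punctual witnesses for each variable. The case of L̄ is symmetric.

(ii) The following problem expresses exponential tiling, and so is NExpTime-hard. Given a Boolean formula β on four n-bit strings, is there g: {0,1}ⁿ → {0,1}ⁿ such that β(u,g(u),u′,g(u′)) is false for all u and u′? We may assume that β is in negation normal form and symmetric in its two pairs of arguments.

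Let leaf be node_{n,0} ∨ node_{n,1}. Take the initial condition node_{0,0} and, for i, j < n and b ∈ {0,1}, the clauses

node_{i,b} → ⟨D⟩node_{i+1,0} ∧ ⟨D⟩node_{i+1,1},

leaf → ⟨D⟩s_{j,b},

leaf ∧ ⟨B⟩⟨E⟩(x ∈ end(s_{j,b}) ∧ y ∈ end(s_{j,1−b})) → val_{j,b}.

Membership in the sets cov(node_{i,b}) and cov(val_{j,b}) gives the address bits and value bits of a point. Add a clause deriving ⊥ if x, y ∈ cov(leaf) and β holds when its literals are replaced by these membership statements.

In any model, each address u has a point carrying the bits of u and at least one value for every j. Such points define a suitable g. Conversely, given g, make sibling nodes disjoint, and order distinct punctual witnesses in each leaf according to g. ∎

### 5.3. Queue machines

A *queue machine* starts in a state s₀ with a single symbol α₀ in its queue. In a non-halting state s, it removes the first symbol α, appends one or two symbols β₁…βₗ and enters a state s′, all as determined by (s,α). These are the clockwise Turing machines of Neary and Woods [2006], which simulate Turing machines. So the machines that accept and the machines that reject are recursively inseparable.

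Colours c range over the integers modulo 4. Put

M_c = end(mark_c),  P_c = cov(tile_c),  Start = end(start),  Stop = end(stop).

A *ruler* is a sequence u₀ ≤ u₁ ≤ … such that u₀ ∈ Start, uₙ ∈ Mₙ and [uₙ,uₙ₊₁] ⊆ Pₙ. It must either be infinite or end at or after a point of Stop.

A valuation is *k-exact* if, for some set Ω ⊇ {0,…,k} of consecutive integers:

- M_c = {4n : n ∈ Ω, n ≡ c} and Start = {0};
- Stop has no point ≤ 4k;
- for each n ∈ Ω, some point strictly between 4n and 4n+16 is outside Pₙ.

A *generator* is a formula all of whose models contain a ruler, and which has a k-exact model for every k.

**Lemma 5.2.** *If H[𝒮] contains a generator over one of the five timelines, then H[𝒮]-satisfiability is undecidable over that timeline.*

*Proof.* We adapt the nw-next trick of Bresolin et al. [2017a], with tiles in place of discreteness. Define

up(ψ) = ⋁_c ( y ∈ M_{c+1} ∧ ⟨B⟩(ψ ∧ y ∈ M_c) ∧ [B](⟨B̄⟩ψ ∨ y ∈ P_c) ),

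right(ψ) = ⋁_c ( x ∈ M_{c+1} ∧ ⟨Ē⟩(ψ ∧ x ∈ M_c) ∧ [Ē](⟨E⟩ψ ∨ x ∈ P_c) ).

Suppose ψ holds at ⟨uᵢ,uⱼ⟩ on a ruler. Then up(ψ) holds at ⟨uᵢ,uⱼ₊₁⟩ if uⱼ₊₁ exists, and right(ψ) holds at ⟨uᵢ₊₁,uⱼ⟩ if i < j.

Given a machine, treat its states and symbols as fresh variables. For each transition from (s,α) to (s′,β₁…βₗ), let θ be s ∧ x ∈ end(α). Add to the generator the clauses

x ∈ Start ∧ y ∈ Start → s₀ ∧ α₀,

upⁱ(θ) → βᵢ (1 ≤ i ≤ l),  right(upˡ(θ)) → s′,

reject → ⊥,  β ∧ ⟨Ē⟩⟨E⟩(x ∈ Stop) → ⊥ (for every symbol β).

Number the symbols from 0 in the order in which they enter the queue. At time t, the queue consists of the symbols t, …, jₜ, where jₜ is strictly increasing in t.

Take any model and a ruler in it. By induction, for as long as the ruler lasts, the state at time t holds at ⟨uₜ,u_{jₜ}⟩, and uₙ ∈ end(β) if the nth symbol is β. If the machine rejects, then either reject holds somewhere or a symbol is written at the last point of the ruler. Both yield ⊥.

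If the machine accepts, take a k-exact model of the generator, with k larger than the number of symbols written, and let uₙ = 4n. Put α₀ at ⟨0,0⟩, the state at time t at ⟨uₜ,u_{jₜ}⟩, and the symbols βᵢ written at that time at ⟨uₜ,u_{jₜ+i}⟩. Put these variables nowhere else.

No two θ-intervals share a left end or a right end. For such a formula, up shifts each interval by exactly one step: the marks allow only shifts by 1, 5, 9, … steps, and exactness makes the box false for all but the first. The same applies to the further shifts by up and right. Hence all clauses hold.

A decision procedure for satisfiability would thus separate accepting from rejecting machines. ∎

### 5.4. Undecidability

**Theorem 5.3 (nine diamonds, both semantics).** *If R ∉ {D, L, L̄}, then H[R]-satisfiability is undecidable over all five timelines.*

*Proof.* By mirror symmetry, it suffices to give generators for A, O, B̄, D̄ and B.

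For the first four, take the initial conditions tile₃ and start, the clauses tile_c → mark_{c+1}, and

tile_c → ⟨R⟩tile_{c+1}, if R ∈ {A, O}, (1)

⟨Ē⟩tile_c ∧ x ∈ M_{c+1} → ⟨R⟩tile_{c+1}, if R ∈ {B̄, D̄}. (2)

The right end of each tile lies in a tile of the next colour. For (2), this follows by applying the clause to the punctual interval at that end. So the right ends of successive tiles form an infinite ruler. For an exact model, put tileₙ, for n ≥ −1, at ⟨4n,4n+4⟩ if R ∈ {A, B̄}, and at ⟨4n−1,4n+4⟩ otherwise.

For B, let

go_c = x ∈ M_c ∧ y ∈ end(init) ∧ ⟨E⟩(x ∈ Stop).

Take the initial conditions init and ⟨B⟩stop, and the clauses

⟨A⟩init → start ∧ mark₀,  go_c → ⟨B⟩tile_c,  tile_c → mark_{c+1}.

If the formula holds at ⟨a,b⟩, pick m ∈ Stop ∩ [a,b] and put u₀ = a. As long as uₙ ≤ m, the formula goₙ holds at ⟨uₙ,b⟩ and provides a tile ⟨uₙ,uₙ₊₁⟩. For a k-exact model, take ⟨a,b⟩ = ⟨0,4k+9⟩, put stop at ⟨0,4k+4⟩, and put tileₙ at ⟨4n,4n+4⟩ for 0 ≤ n ≤ k+1. ∎

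By Theorem 4.1, H[D] has no generator over ℚ(≤). The following generators exploit the two ways in which the other timelines differ from ℚ(≤): punctuality is definable, or bounded monotone sequences converge.

**Theorem 5.4 (the diamond ⟨D⟩).** *H[D]-satisfiability is undecidable over (i) ℚ(<) and ℝ(<), and (ii) ℝ(≤) and ℤ(≤).*

*Proof.* (i) Let pt be [B]^<⊥ and let proper be ⟨B⟩^<⊤. Our only demand is proper → ⟨D⟩w. Put w₀ = w ∧ pt and w₁ = w ∧ proper. For i ∈ {0,1}, define

dᵢ = [B][E](pt ∨ ⟨D⟩^< wᵢ),  nᵢ = ⟨B⟩⟨E⟩(proper ∧ d₁₋ᵢ).

If dᵢ fails, then some proper subinterval has no wᵢ strictly inside it. By the demand, that subinterval satisfies d₁₋ᵢ. So dᵢ ∨ nᵢ holds everywhere. Consequently, every interval satisfies at least one of

cell = ⋁ᵢ (dᵢ ∧ [B̄]^< nᵢ),  nocell = ⋀ᵢ (nᵢ ∨ ⟨B̄⟩^< dᵢ).

In the generator for A, replace (1) by our demand and the clauses

tile_c ∧ [A]^< nocell → ⊥,  proper ∧ cell ∧ x ∈ M_c → tile_c.

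The resulting formula implies (1), so each of its models has a ruler.

To extend the exact model for A, consider the open intervals (4n,4n+4) for n ∈ ℤ. Put w at their punctual subintervals when n is even, and at their proper subintervals when n is odd. The only proper cell-interval starting at 4n is then ⟨4n,4n+4⟩, and it falsifies nocell. So all clauses hold.

(ii) The formula ⟨E⟩(x ∈ M_c) says that the current interval meets M_c. Let *two* and *three* say that it meets at least two, respectively three, of the sets M_c. Let go_c be as above, and let pt now be a variable. Take the initial conditions init, ⟨D⟩start and ⟨D⟩stop, and the clauses

⟨A⟩init → mark₃,  start → mark₀,  x ∈ M_c ∧ x ∈ M_{c′} → ⊥ (c ≠ c′), (3)

go_c ∨ (x ∈ M_c ∧ three) → ⟨D⟩span_c, (4)

span_c → ⟨D⟩mark_c ∧ ⟨D⟩mark_{c+1} ∧ ⟨D⟩mark_{c+2} ∧ tile_c ∧ tile_{c+1}, (5)

⊤ → ⟨D⟩pt,  two ∧ ([B](pt ∨ two) ∨ [E](pt ∨ two)) → ⊥. (6)

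For a k-exact model, take ⟨a,b⟩ = ⟨−4,4k+12⟩. Mark the points 4n for −1 ≤ n ≤ k+3. Put start at ⟨0,0⟩, stop at ⟨4k+4,4k+4⟩, and spanₙ at ⟨4n,4n+8⟩ for −1 ≤ n ≤ k+1. Let pt hold exactly at the punctual intervals, and let the tiles be those required by (5). Then (6) holds because an interval of length 1 satisfies neither pt nor two. The other clauses are immediate.

Now suppose the formula holds at ⟨a,b⟩ in some model, and pick m ∈ Stop ∩ [a,b]. Divide the marked points of [a,b] into *runs*, that is, maximal sets of points of one colour with no other colour between them.

There are finitely many runs. This is clear over ℤ. Over ℝ, infinitely many runs would give a monotone sequence of points from distinct runs, with a limit z. As pt holds at every punctual interval, the interval between the first of these points and z would violate (6).

Let the runs be ρ₀, ρ₁, …, with a ∈ ρ₀. Call ρₙ *early* if ρₙ, ρₙ₊₁, … carry at least three colours. By (4) and (5), every run with a point ≤ m is early.

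**Claim 5.5.** *If ρₙ is early and has colour c, then ρₙ, ρₙ₊₁, ρₙ₊₂ carry the colours {c, c+1, c+2}, and some span_c-interval Sₙ meets exactly these three runs. If ρₙ₊₁ is early too, then it has colour c+1.*

*Proof.* Let c′ be the colour of ρₙ₊₁, and let ρₕ be the first later run with a third colour. An interval from ρₙ to ρₕ includes a span_c-interval, so the three colours are c, c+1, c+2. If h > n+2, then the same argument applies from ρₙ₊₁ and gives {c′, c′+1, c′+2} = {c, c+1, c+2}. This is impossible modulo 4, as c′ ≠ c. So h = n+2.

If c′ = c+2, then ρₙ₊₂ has colour c+1 = c′+3. By the first part, this cannot happen when ρₙ₊₁ is early. ∎

Choose u₀ ∈ Start ∩ [a,b]. By (3), it lies in a run ρⱼ with j ≥ 1. Suppose that uₙ ≤ m has colour n and lies in ρⱼ₊ₙ. This run and its predecessor are early. So Sⱼ₊ₙ₋₁ covers ρⱼ₊ₙ, the interval Sⱼ₊ₙ meets it, and both satisfy tileₙ.

Let uₙ₊₁ be a point of colour n+1 in Sⱼ₊ₙ. Then [uₙ,uₙ₊₁] ⊆ Pₙ. If uₙ₊₁ ≤ m, then ρⱼ₊ₙ₊₁ is early, so it contains uₙ₊₁ and we continue. The process stops at a point beyond m, giving a ruler. ∎

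## 6. Conclusions and open problems

Over each of the five timelines there is a unique largest set of diamonds that can be admitted in the heads of Horn clauses without losing decidability. It is {D, L, L̄} for ℚ(≤), and {L, L̄} for the other four. In particular, under the reflexive semantics, the diamond ⟨D⟩ separates the rationals from the reals and the integers, although the diamond-free fragment has the same complexity over all three.

Our procedure for ⟨D⟩ combines two unbounded searches and gives no complexity bound.

**Question 1.** What is the complexity of H[D, L, L̄] over ℚ(≤)? Is it elementary?

The generator in Theorem 5.4(i) obtains a disjunction from the difference between punctual and proper witnesses.

**Question 2.** Is H[D] decidable over ℚ(<) if punctual intervals are disallowed?
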